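# Limits to the accuracy of point selection in componentwise classification of functional data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When curves are classified using their values at $r$ points, the points with the smallest Bayes error rate are of interest in their own right. We determine how accurately they can be estimated from $n$ labelled, fully observed curves from two populations. The points are kept apart, the difference of the weighted class densities has Hölder smoothness $\beta\ge2$ jointly in value and time, and the curves have increments of order $H\in(0,1]$. We also assume a bounded, regular Bayes boundary and a nondegenerate interior minimum of error rate. The minimax rate is then $n^{-a+o(1)}$, where

$$a=\min\left(\frac{\beta-1+H}{2\beta+H},\ \frac{\beta-1}{2\beta-2H},\ \frac{4\beta-2}{4\beta+r+1},\ \frac{\beta^2}{2\beta+r}\right).$$

Each of the four terms can be the smallest. Unless the last attains the minimum, our lower and upper bounds agree up to constants. For example, if $\beta=2$ and $r\le5$, the rate is $n^{-2/5}$ for smooth curves and $n^{-1/3}(\log n)^{2/3}$ for curves of Brownian roughness. The estimator giving the upper bound uses knowledge of the smoothness class.

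*Some key words:* Bayes error rate; Decision boundary; Kernel method; Minimax lower bound; Variable selection.

## 1. INTRODUCTION

A classifier for functional data is easy to interpret if it reads each curve at only a few places. The interpretation is, however, no more reliable than the estimates of those places. They form a finite-dimensional parameter, but they are defined through unknown multivariate densities, so it is not clear whether to expect parametric accuracy or a curse of dimensionality.

Delaigle et al. (2012) chose the points by minimizing a cross-validation estimator of error rate. Their Theorem 1 gives consistency, without a rate. For related selection methods, see Berrendero et al. (2016, 2018). Ferraty et al. (2010) treated nonparametric prediction, and Poß et al. (2020, §1) quote the rate $n^{-2/(4+r)}$ for that approach. Much faster rates are available in models where the response depends on a rough curve through genuine points of impact (Lindquist and McKeague, 2009; Kneip et al., 2016; Poß et al., 2020). Those rates exploit a singularity at each such point. There need be no singularity when the selected values are merely the best available summary of the curve.

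In this paper we show how far the consistency result can be improved in the latter, nonparametric setting. We treat two populations with a smooth density difference, a bounded and regular Bayes boundary, and a nondegenerate minimum of Bayes error rate. For every $r$, every smoothness $\beta\ge2$ and every path exponent $H\in(0,1]$, we give a lower bound valid for all estimators and construct an estimator with the same exponent.

Root-$n$ accuracy is never possible over these classes. On the other hand, for smooth curves the exponent is the same as for a single point if and only if $r\le4\beta-1-2/\beta$. Roughness, which helps in models with points of impact, here slows the rate, and it does so in two different ways according to the sign of $\beta+2H-3$.

The closest lower bounds concern integrals over hypersurfaces in finite-dimensional problems. There the rate $n^{-\beta/(2\beta+1)}$ appears in work of Horowitz (1993), Qiao (2021) and Chen and Gao (2025), and for a nonparametric unknown surface it is attained under sufficient smoothness. It is our first exponent when $H=1$.

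We borrow several techniques. Expansion about a pilot estimator, and lower bounds using random signs, come from estimation of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). The idea of keeping only some combinations of resolutions in higher-order terms is due to Kerkyacharian and Picard (1996) and Robins et al. (2008). Priors with matching moments were used by Lepski et al. (1999), and recursive gradient methods for modes by Tsybakov (1990).

## 2. MODEL AND METHODOLOGY

### 2.1. Model

We observe independent copies $(X_1,I_1),\ldots,(X_n,I_n)$ of $(X,I)$, where $X$ is a continuous random function on a compact interval $\mathcal I$ and $I\in\{0,1\}$. Put $\pi_k=\mathrm{pr}(I=k)$ and $Y=2I-1$.

As in Delaigle et al. (2012), candidate points are kept apart. Fix $z_1<\cdots<z_r$, and a unit of time such that the intervals $[z_j-2,z_j+2]$ are disjoint subsets of $\mathcal I$. For $t\in\mathcal J^+=[-2,2]^r$, write

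$$\mathbf X(t)=(X(z_1+t_1),\ldots,X(z_r+t_r))^{T}.$$

Let $f_k(x\mid t)$ be its density in population $k$, and put $\Delta(x,t)=\pi_1f_1(x\mid t)-\pi_0f_0(x\mid t)$. The Bayes error rate is

$$\mathrm{err}(t)=\pi_1-D(t),\qquad D(t)=\int\max\{\Delta(x,t),0\}\,dx .$$

We wish to estimate the minimizer $t^0$ of $\mathrm{err}$ on $\mathcal J=[-1,1]^r$. Delaigle et al. define their target using the finite-sample error rate of a classifier. For their nonparametric Bayes rule, $\mathrm{err}$ is the limit of that rate.

Our assumptions are collected in Condition B, in §3.2, and involve $\beta$, $H$ and a bound $L\ge1$. Define

$$a_1=\frac{\beta-1+H}{2\beta+H},\quad a_2=\frac{\beta-1}{2\beta-2H},\quad a_3=\frac{4\beta-2}{4\beta+r+1},\quad a_4=\frac{\beta^2}{2\beta+r},$$

$$\rho_n=n^{-a_1}+n^{-a_2}+n^{-a_3}+1(\beta+2H=3)\,n^{-1/3}(\log n)^{2/3}.$$

The equality $\beta+2H=3$ is equivalent to $a_2=1/3$, and implies $a_1=1/3$. We write $\mathcal B_s$ for the closed ball of radius $s$ about the origin in $\mathbb R^r$, and $e_j$ for the $j$th unit vector.

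### 2.2. Estimating the gradient of error rate

Fix $t\in\mathcal J$ and $j$, and let a dot denote $\partial/\partial t_j$. Below, functions are evaluated at this $t$, and integrals in $x$ are over $\mathcal B_2$. The quantity to be estimated is $\dot D=\int1(\Delta>0)\dot\Delta\,dx$.

Suppose that we have independent samples numbered $0,\ldots,Q$, each of size $n$. Given only $n$ observations in all, we replace $n$ by $\lfloor n/(Q+1)\rfloor$. Tuning parameters are specified in §2.3, and $c_0$ and $C_1$ are the constants in Lemma A1, which depend only on $r$, $\beta$ and $L$.

Let $K$ be infinitely differentiable and supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Put $K_h(x)=\prod_ih^{-1}K(x_i/h)$ and

$$\hat\Delta_h(x,t)=\frac1n\sum_{i=1}^nY_i\int K_h(t-u)K_h\{x-\mathbf X_i(u)\}\,du,\qquad\Delta_h=E(\hat\Delta_h).$$

The pilot estimator $\tilde\Delta$ is $\hat\Delta_{h_0}$ computed from sample 0. We smooth the indicator function using $\Lambda_\ell(y)=\int_{-\infty}^{y/\ell}K$. Writing $\Lambda=\Lambda_\lambda$, we have $\int\Lambda(\Delta)\dot\Delta\,dx=U+V$, where

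$$U=\int\Lambda(\tilde\Delta)\dot\Delta\,dx,\qquad V=\int\{\Lambda(\Delta)-\Lambda(\tilde\Delta)\}\dot\Delta\,dx. \tag{1}$$

To estimate $U$ we take differences along each curve, with a time step that depends on distance from the boundary. Let $\ell$ run through $\lambda,2\lambda,4\lambda,\ldots,\ell_0$, where $c_0/2<\ell_0\le c_0$. Put $\omega_\ell=\Lambda_\ell(\tilde\Delta)-\Lambda_{2\ell}(\tilde\Delta)$ for $\ell<\ell_0$, and $\omega_{\ell_0}=\Lambda_{\ell_0}(\tilde\Delta)$. These functions of $x$ are set to zero outside $\mathcal B_2$, and on $\mathcal B_2$ their sum is $\Lambda(\tilde\Delta)$.

Choose $p_1,\ldots,p_{\lceil\beta\rceil}$ such that $\sum_ip_ii^k=1(k=1)$ for $1\le k\le\lceil\beta\rceil$. Let $\hat U$ be the average over sample 1 of $\sum_\ell Z_\ell$, where

$$Z_\ell=\frac Y{\tau_\ell}\sum_ip_i\big[\omega_\ell\{\mathbf X(t+i\tau_\ell e_j)\}-\omega_\ell\{\mathbf X(t)\}\big].$$

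To estimate $V$ we expand about the pilot. Let $\mathcal H=\{h_0,h_0/2,\ldots,\lambda\}$. Put $\delta_{h_0}=\Delta_{h_0}-\tilde\Delta$, and $\delta_h=\Delta_h-\Delta_{2h}$ for the other $h\in\mathcal H$. Define $\hat\delta_h^{(i)}$ in the same way, with $\Delta_h$ and $\Delta_{2h}$ estimated from sample $i$. For a function $g(x,t)$, put

$$M_q(g)=\int\big\{\Lambda^{(q)}(\tilde\Delta)\,\dot{\tilde\Delta}\,g+1(q\ge2)\,\Lambda^{(q-1)}(\tilde\Delta)\,\dot g\big\}\,dx .$$

Given sets $\mathcal S_q\subseteq\mathcal H^q$ of vectors $\mathbf h=(h_1,\ldots,h_q)$, let

$$\hat V=\sum_{q=1}^Q\frac1{q!}\sum_{\mathbf h\in\mathcal S_q}M_q\Big(\prod_{i=1}^q\hat\delta^{(i)}_{h_i}\Big).$$

Our estimator of $\dot D(t)$ is $\hat U+\hat V$, truncated to $[-C_1,C_1]$. We take it to be zero if the sample is too small for the construction to be defined.

### 2.3. Bandwidth choice

Fix $0<\eta<a_4$, and put $\rho=\rho_n+n^{-a_4+\eta}$ and $h_0=n^{-1/(2\beta+r)}$. Let $\lambda$ be the largest of $h_0,h_0/2,\ldots$ for which $\lambda^\beta\le\rho$. Put $\eta'=\min\{\eta/\beta,(\beta-1)/(2\beta+r)\}$, and fix an integer $Q\ge\max(3,1/\eta')$.

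Let $\ell_*=n^{-H/(2\beta+H)}$. Let $m_n=\log n$ if $\beta+2H=3$, and $m_n=1$ otherwise. The time steps are

$$\tau_\ell=(n\ell)^{-1/(2\beta)}\quad(\ell<\ell_*),\qquad\tau_\ell=(nm_n\ell^3)^{-1/(2\beta-2H)}\quad(\ell\ge\ell_*). \tag{2}$$

For $\mathbf h\in\mathcal H^q$ with smallest component $w$, define

$$b(\mathbf h)=w^{1-q}\prod_ih_i^\beta,\qquad s(\mathbf h)=w^{1-q+(r-1)/2}\prod_i(nh_i^r)^{-1/2}. \tag{3}$$

These measure, respectively, the bias from omitting a term and the noise from including it. Take $\mathcal S_1=\mathcal H$, and $\mathcal S_q=\{\mathbf h:s(\mathbf h)\le b(\mathbf h)\}$ for $q\ge2$.

### 2.4. Choosing the points

Using half of the data, find a maximizer $\tilde t\in\mathcal J$ of $\int\max\{\hat\Delta_{h_0}(x,t),0\}\,dx$. Put $\mathcal C=\{t\in\mathcal J:\|t-\tilde t\|\le1/(2L)\}$ and $\vartheta=\{1-(LC_1)^{-2}\}^{1/2}$.

From the other half take disjoint batches of sizes $n_k=\lfloor(1-\vartheta)\vartheta^kn/2\rfloor$, for $k=0,\ldots,k_*$, where $k_*$ is the last index with $n_k\ge1$. Start at $\tilde t$ and use the batches in the order $k_*,\ldots,0$. For each batch, compute the estimator $\widehat{\nabla D}(t)$ of §2.2 at the current point $t$, and move to the projection on $\mathcal C$ of

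$$t+(LC_1^2)^{-1}\,\widehat{\nabla D}(t).$$

The final point is our estimator $\hat t$.

## 3. THEORETICAL PROPERTIES

### 3.1. Lower and upper bounds

Let $\mathcal F$ be the class of distributions satisfying Condition B. Let $R_n$ be the infimum, over all estimators $\check t$, of $\sup_{\mathcal F}E\|\check t-t^0\|$. Proofs are in the Appendix. The first result applies to every method of selecting points, including cross-validation.

**THEOREM 1.** *Fix $r\ge1$, $\beta\ge2$ and $0<H\le1$. There exists $L_0$ such that, for all $L\ge L_0$ and $\eta>0$,*

$$\liminf_{n\to\infty}\frac{R_n}{\rho_n+n^{-a_4-\eta}}>0 .$$

*If $H=1$, this remains true when the curves are required to be linear on each interval $[z_j-2,z_j+2]$.*

The second result shows that the exponent cannot be improved.

**THEOREM 2.** *Fix $r\ge1$, $\beta\ge2$, $0<H\le1$, $L\ge1$ and $0<\eta<a_4$. The estimator of §2 satisfies*

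$$\sup_{\mathcal F}E\|\hat t-t^0\|=O(\rho_n+n^{-a_4+\eta}).$$

Thus, for $L\ge L_0$, we always have $R_n=n^{-a+o(1)}$ with $a=\min(a_1,a_2,a_3,a_4)$, and $R_n\asymp\rho_n$ whenever $a<a_4$. We do not determine the factor $n^{o(1)}$ when $a=a_4$, and we do not address adaptation to unknown $\beta$, $H$ or $L$.

### 3.2. Condition B

Let $\|g\|_\beta$ be the Hölder norm that bounds the derivatives of $g$ up to order $\lceil\beta\rceil-1$, together with the Hölder constant, of exponent $\beta+1-\lceil\beta\rceil$, of the highest of them.

*Condition B:*

(a) for $t\in\mathcal J^+$ the densities $f_0$ and $f_1$ are bounded by $L$, and $\|\Delta\|_\beta\le L$ on $\mathcal B_3\times\mathcal J^+$;

(b) for $t,u\in\mathcal J^+$, $E\{\|\mathbf X(u)-\mathbf X(t)\|^4\mid\mathbf X(t)\}\le L\|u-t\|^{4H}$ almost surely on the event $\mathbf X(t)\in\mathcal B_1$;

(c) for $t\in\mathcal J^+$, $\Delta\le0$ outside $\mathcal B_1$, $\Delta\le-1/L$ on $\mathcal B_2\setminus\mathcal B_1$, and $|\Delta|+\|\nabla_x\Delta\|\ge1/L$ on $\mathcal B_1$;

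(d) $t^0$ is interior to $\mathcal J$, and for $t\in\mathcal J$ we have $\mathrm{err}(t)-\mathrm{err}(t^0)\ge\|t-t^0\|^2/L$; if also $\|t-t^0\|\le1/L$, then $(t-t^0)^T\nabla\mathrm{err}(t)\ge\|t-t^0\|^2/L$.

Part (c) asks that the region assigned to population 1 be bounded and have a regular boundary. The radii merely fix the units of $X$. This allows the ellipsoids of quadratic discrimination, but excludes half-spaces. Theorem 1 of course extends to any larger class.

Part (d) is a quantitative form of the identifiability assumption A(f) of Delaigle et al. (2012). Together with Lemma A1, it makes $\mathrm{err}(t)-\mathrm{err}(t^0)$ of exact order $\|t-t^0\|^2$. The theorems therefore also describe the classification accuracy lost by selecting the wrong points.

### 3.3. Illustrations

Table 1 exhibits all four regimes.

*Table 1. Order of $R_n$ under Condition B, for $L\ge L_0$*

| $\beta$ | $H$ | Few points | More points |
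|---|---|---|---|
| 2 | 1 | $n^{-2/5}$, $r\le5$ | $n^{-4/(4+r)+o(1)}$, $r\ge6$ |
| 2 | 1/2 | $n^{-1/3}(\log n)^{2/3}$, $r\le7$ | $n^{-4/(4+r)+o(1)}$, $r\ge8$ |
| 2 | 1/4 | $n^{-2/7}$, $r\le9$ | $n^{-4/(4+r)+o(1)}$, $r\ge10$ |
| 4 | 1 | $n^{-4/9}$, $r\le14$ | $n^{-14/(17+r)}$, $r\ge15$ |

The examples behind Theorem 1 explain the regimes. The gradient of error rate is the net flow of labelled curves across the Bayes boundary. Rapid oscillations of the curves can conceal part of this flow, either in a thin layer around the boundary, which gives $a_1$, or in a layer of fixed width, which gives $a_2$. When $\beta+2H=3$, all intermediate widths contribute equally, and this produces the logarithm.

For larger $r$, the boundary itself can have undetectable ripples. Their correlation with the flow gives $a_3$, and uncertainty about the distribution of their heights gives $a_4$.

## APPENDIX: PROOFS

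### A preliminary lemma

Throughout, $C$ denotes a constant that does not depend on $n$, $t$ or the member of $\mathcal F$, and $n$ is sufficiently large.

**LEMMA A1.** *Under B(a) and B(c) there are $c_0\in(0,1/(3L)]$ and $C_1\ge2$, depending only on $r$, $\beta$ and $L$, such that the following hold for $t\in\mathcal J$.*

*(i) Suppose that $g$ is continuously differentiable, with $|g-\Delta|+\|\nabla g-\nabla_x\Delta\|\le c_0$ on $\mathcal B_2$, and let $\ell\le c_0$. Then $\{x\in\mathcal B_2:|g(x)|\le\ell\}$ lies in $\mathcal B_1$, we have $\|\nabla g\|\ge c_0$ on it, and its intersection with any ball of radius $h$ has volume at most $C\ell h^{r-1}$.*

*(ii) The function $G(y)=\int_{\mathcal B_2}1(\Delta>y)\dot\Delta\,dx$ satisfies $\|G\|_\beta\le C$ on $[-c_0,c_0]$.*

*(iii) We have $\dot D(t)=G(0)$. On $\mathcal J$, $\nabla D$ is bounded by $C_1$ and Lipschitz with constant $C_1$.*

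*Proof.* Since $\nabla_x\Delta$ is Lipschitz, we can cover $\mathcal B_1$ by a bounded number of open cubes of a fixed small size, inside $\mathcal B_2$, on each of which either $|\Delta|\ge3c_0$ throughout, or $|\partial\Delta/\partial x_i|\ge3c_0$ throughout for some $i$. Only cubes of the second kind meet $\{|g|\le\ell\}$. Integrating first in $x_i$ proves (i).

For (ii), use a smooth partition of unity subordinate to the cubes. Cubes of the first kind contribute constants to $G$. On a cube of the second kind, with partition function $\psi$, replace the coordinate $x_i$ by $y=\Delta$. The inverse map has bounded $\beta$-norm. The contribution to $-G'(y)$ is the integral of $\psi\dot\Delta/|\partial\Delta/\partial x_i|$ over the remaining coordinates, and so has bounded $(\beta-1)$-norm.

By (i), the zero set of $\Delta$ in $\mathcal B_2$ is null, so we may differentiate $D$ under the integral. The signs of $\Delta(\cdot,t)$ and $\Delta(\cdot,u)$ differ in $\mathcal B_2$ only where $|\Delta(\cdot,t)|\le C\|t-u\|$, a set of volume at most $C\|t-u\|$. Since $\dot\Delta$ is bounded and Lipschitz, (iii) follows. ∎

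### Proof of Theorem 1

*Step 1: a family of models.* Let $A$ have a smooth, compactly supported density on $\mathbb R^r$ that equals a constant $f>0$ on $\mathcal B_4$. Let $B_1,\ldots,B_r$ be symmetric random signs, and let $\Theta_1,\ldots,\Theta_m$ be uniform on $[0,2\pi]$, all these variables being independent. For a small constant $v>0$, put $\mathbf X(t)=A+S_t$, where

$$S_t=v(B_1t_1,\ldots,B_rt_r)^T+W(t_1)e_1,\qquad W(s)=\sum_{i=1}^m\tau_i^H\cos(\Theta_i-s/\tau_i).$$

We allow $m=0$, so that $W=0$. The $j$th component depends only on $t_j$, so this defines $X$ on the $r$ intervals. Extend it to $\mathcal I$ by a fixed continuous interpolation rule. The labels are generated by

$$E(Y\mid A,B,\Theta)=g(A,B,\Theta)=\alpha(A)+B_1\gamma(A)+\sum_{i=1}^m\zeta_i(A)\sin\Theta_i .$$

In every model below, $|g|\le1/2$, $g$ is a fixed negative constant for $A\notin\mathcal B_{1/2}$, $\|S_t\|\le1/2$, and $\|S_u-S_t\|\le C\|u-t\|^H$. Hence B(b) holds, the class densities are bounded, and the sign requirements in B(c) hold. Moreover,

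$$\Delta(x,t)=f\,E\{g(x-S_t,B,\Theta)\}\qquad(x\in\mathcal B_3). \tag{A1}$$

Fix a smooth function $\alpha_0$ with $|\alpha_0|\le1/4$ that is a negative constant outside $\mathcal B_{1/2}$, has nonzero gradient on its zero set, and equals $x_1$ on $[-3d,3d]^r$ for some $d>0$. A smoothly truncated signed distance to a small smooth convex body with a flat face has these properties. Let $\Delta^0$ be (A1) with $\alpha=\alpha_0$, $\gamma=0$ and $m=0$.

For smooth $\Delta$ satisfying B(c), the coordinates used in Lemma A1 give

$$\nabla^2D=\int_{\Delta>0}\nabla_t^2\Delta\,dx+\int_{\{\Delta=0\}\cap\mathcal B_1}\frac{\nabla_t\Delta\,(\nabla_t\Delta)^T}{\|\nabla_x\Delta\|}\,d\sigma,$$

where $\sigma$ is surface measure, or counting measure if $r=1$. This expression is continuous under perturbations of $\Delta$ that are uniformly small together with two derivatives. For $\Delta^0$ at $t=0$, it is a diagonal matrix with entries

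$$fv^2\int_{\alpha_0>0}\frac{\partial^2\alpha_0}{\partial x_j^2}\,dx=-fv^2\int_{\alpha_0=0}\frac{(\partial\alpha_0/\partial x_j)^2}{\|\nabla\alpha_0\|}\,d\sigma<0 .$$

Since $\Delta^0$ depends on $t$ only through $vt$, we can fix $v$ so small that B(c) holds and $D$ is strongly concave on $\mathcal J$. By symmetry, $\nabla D(0)=0$.

Consequently there are $c_1,L_0>0$ such that every model below with $\|\Delta-\Delta^0\|_\beta\le c_1$ satisfies Condition B with $L=L_0$ and has strongly concave $D$. For these models, $t^0=0$ if $\nabla D(0)=0$, and always $\|t^0\|\ge\|\nabla D(0)\|/C$.

It therefore suffices, for each rate, to find two priors on such models with the following properties. Under the null prior, $\nabla D(0)=0$. Under the alternative, $\|\nabla D(0)\|$ exceeds a constant multiple of the rate with probability tending to 1. Finally, the resulting laws of the data are at total variation distance at most $1/2$. Indeed, any test between them then has error probabilities summing to at least $1/2$, and we may apply this to the test that thresholds $\|\check t\|$.

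We bound the distance as though $(A,B,\Theta,Y)$ were observed, which can only increase it. Write $x=(x_1,x')$. Let $\phi$ be smooth, with $0\le\phi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $\chi(x')=\prod_{j\ge2}\phi(x_j/d)$, with $\chi=\int\chi=1$ if $r=1$. Below, $c>0$ is a small constant on which $C$ does not depend. We use the standard fact that a function whose derivatives of orders $k\le\lceil\beta\rceil$ are $O(c\tau^{\beta-k})$, for some $\tau\le1$, has $\beta$-norm $O(c)$.

*Step 2: the exponents $a_1$ and $a_2$, and the logarithm.* Use one of the following choices of scales:

1. $m=1$, $\tau_1=n^{-1/(2\beta+H)}$ and $\ell_1=2\tau_1^H$;
2. $m=1$, $\tau_1=n^{-1/(2\beta-2H)}$ and $\ell_1=d/2$;
3. if $\beta+2H=3$, then $m=\lfloor c_2\log n\rfloor$, $\ell_i=8^{-i}d$ and $\tau_i=(nm\ell_i^3)^{-1/(2\beta-2H)}$.

Provided that $c_2>0$ is small, in each case

$$\sup|W|\le\sum_i\tau_i^H\le\ell_m/2,\qquad\sum_i\tau_i^H\to0,\qquad n\sum_i\ell_i^3\tau_i^{2\beta-2H}\le8. \tag{A2}$$

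Also, $|W(s)-W(s')|\le\sum_i\tau_i^H\min(2,|s-s'|/\tau_i)\le C|s-s'|^H$. In case 3 this holds because the $\tau_i$ form a geometric sequence and $H\le1/2$.

Take $\alpha=\alpha_0$ and $\gamma=0$. Under the null, take every $\zeta_i=0$. Since the law of $W(s)$ does not depend on $s$, the null version of $\Delta$ is $E[\Delta^0\{x-W(0)e_1,t\}]$. It tends to $\Delta^0$ in $\beta$-norm. At $t=0$ its gradient in $t$ vanishes, and it equals $fx_1$ on $[-2d,2d]^r$.

Under the alternative, take

$$\zeta_i(x)=c\,\ell_i\tau_i^{\beta-H}\phi(x_1/\ell_i)\chi(x').$$

Shift each $\Theta_i$ by $t_1/\tau_i$, and use its symmetry about zero. This shows that $\zeta_i$ adds to $\Delta$ the average over $B$ of

$$f\sin(t_1/\tau_i)\,E[\zeta_i\{y-W(0)e_1\}\cos\Theta_i],\qquad y=x-v(B_1t_1,\ldots,B_rt_r)^T. \tag{A3}$$

Because $E(\cos\Theta_i)=0$, the mean value theorem bounds the $k$th derivatives in $y$ of the expectation by $Cc\,\tau_i^\beta\ell_i^{-k}$. As $\ell_i\ge\tau_i$, the function (A3) has $\beta$-norm at most $Cc$.

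For the same reason, and because $\phi$ is constant on $[-1,1]$, (A3) vanishes unless $\ell_i/2\le|y_1|\le5\ell_i/2$. For fixed $B$ these sets are disjoint, so the sum over $i$ also has $\beta$-norm at most $Cc$. Thus the alternative satisfies Condition B for small $c$.

The perturbation vanishes at $t=0$, so it does not move the boundary there. By (A2), $\int_0^\infty\phi[\{x_1-W(0)\}/\ell_i]\,dx_1$ equals $W(0)$ plus a constant. Since $E\{W(0)\cos\Theta_i\}=\tau_i^H/2$, Lemma A1(iii) gives

$$\frac{\partial D}{\partial t_1}(0)=\frac{fc}2\Big(\int\chi\Big)\sum_i\ell_i\tau_i^{\beta-1}.$$

In the three cases the sum is of exact order $n^{-a_1}$, $n^{-a_2}$ and $m(nm)^{-1/3}\asymp n^{-1/3}(\log n)^{2/3}$, respectively.

The chi-squared divergence for one observation is at most $C\sum_iE\{\zeta_i(A)^2\}$, which is at most $Cc^2/n$ by (A2). The total variation distance for $n$ observations is therefore at most $1/2$ if $c$ is small.

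If $r=1$, then $a_3,a_4\ge a_1$, so the next two steps are needed only for $r\ge2$.

*Step 3: the exponent $a_3$.* From now on $m=0$. Let $\psi_1,\ldots,\psi_N$ be translates of $\prod_{j\ge2}\phi(x_j/h)$ with disjoint supports in $[-d,d]^{r-1}$, where $N\asymp h^{1-r}$ and $h\to0$. For $\xi_i\in[-1,1]$, put

$$\epsilon=ch^\beta,\qquad\Gamma(x')=\epsilon\sum_i\xi_i\psi_i(x'),\qquad\alpha(x)=\alpha_0(x)-\phi(x_1/h)\Gamma(x').$$

On $[-3d,3d]^r$ we have $\alpha>0$ exactly when $x_1>\Gamma(x')$. By (A1), $\Delta(x,0)=f\alpha(x)$ and $\nabla_t\Delta(x,0)=-fv(\partial\gamma/\partial x_1)e_1$. Hence, for $\gamma$ supported in $[-2d,2d]^r$,

$$\nabla D(0)=fv\,e_1\int\gamma\{\Gamma(x'),x'\}\,dx'. \tag{A4}$$

Take $h=n^{-2/(4\beta+r+1)}$ and $\gamma(x)=(x_1/h)\phi(x_1/h)\Gamma(x')$. Both $\alpha-\alpha_0$ and $\gamma$ have $\beta$-norm at most $Cc$. Under the null let $\xi=0$, and under the alternative let the $\xi_i$ be independent symmetric signs. Under the alternative the integral in (A4) equals $h^{-1}\int\Gamma^2\asymp h^{2\beta-1}=n^{-a_3}$.

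Here $g=g_0+\sum_i\xi_ig_i$. The functions $g_1,\ldots,g_N$ are bounded by $C\epsilon$, and are supported where $A$ lies in disjoint cells of probability at most $Ch^r$. Relative to $\xi=0$, one observation has likelihood ratio $1+\sum_i\xi_iT_i$, where $T_i=Yg_i/(1+Yg_0)$. Under $\xi=0$,

$$E(T_i)=0,\qquad T_iT_k=0\ \ (i\ne k),\qquad v_i=E(T_i^2)\le Cc^2h^{2\beta+r}. \tag{A5}$$

If $\xi'$ is an independent copy of $\xi$, then one plus the chi-squared divergence of the mixture equals

$$E\Big(1+\sum_i\xi_i\xi_i'v_i\Big)^n\le\prod_i\cosh(nv_i)\le\exp(Cc^4n^2h^{4\beta+r+1})=\exp(Cc^4).$$

Taking $c$ small gives the rate $n^{-a_3}$.

*Step 4: the exponent $a_4$.* Keep $\epsilon$, $\Gamma$ and $\alpha$ as in Step 3, but take $h=n^{-(1+\iota)/(2\beta+r)}$, where $\iota=\eta/a_4$. Fix an integer $M>2(1+\iota)/\iota$, and a smooth function $\varphi\ge0$ supported in $(1-1/M,2)$ with $\varphi(1)>0$. Under both priors use

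$$\gamma(x)=c\,\epsilon^\beta\varphi(x_1/\epsilon)\chi(x').$$

Its $\beta$-norm is as small as required if $c=c(M)$ is small.

Let the $M\xi_i$ be independent binomial $(M,1/2)$ variables, conditioned on $M-M\xi_i$ being odd under the null and even under the alternative. The two laws have equal moments of all orders below $M$, because an $M$th difference annihilates polynomials of lower degree.

Under the null, $\Gamma\le(1-1/M)\epsilon$, so (A4) vanishes. Under the alternative, with probability tending to 1, at least $2^{-M}N$ of the $\xi_i$ equal 1. Then $\Gamma=\epsilon$ on a subset of $[-d,d]^{r-1}$ whose measure is bounded away from zero. The norm of (A4) is therefore at least a constant multiple of $\epsilon^\beta\asymp n^{-a_4-\eta}$.

Property (A5) still holds, with $B_1\gamma$ now included in $g_0$. Given all observations of $(A,B)$, labels in different cells are independent under either prior, and labels outside the cells have the same law under both. Hence the total variation distance is at most the sum over $i$ of the $L_1$ distances, under $\xi=0$, between the two prior averages of $\prod_{k=1}^n(1+\xi_iT_{ik})$. Here $T_{ik}$ is the value of $T_i$ for observation $k$.

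Expand this product over subsets of the observations. Subsets of size less than $M$ cancel, and products over different subsets are orthogonal. Since $nv_i\le Cn^{-\iota}$, the distance is at most

$$\sum_{i=1}^N\Big\{\sum_{k\ge M}\frac{(nv_i)^k}{k!}\Big\}^{1/2}=O(n^{1+\iota-\iota M/2})\to0 .$$

This proves the first assertion of the theorem.

*Step 5: linear curves.* Steps 3 and 4 use curves that are linear on each interval. If $H=1$, then $a_2=1/2>a_1$, so only $a_1$ remains. Take $m=0$ and $\alpha=\alpha_0$, and compare $\gamma=0$ with $\gamma=ch^\beta\phi(x_1/h)\chi(x')$, where $h=n^{-1/(2\beta+1)}$. The divergence for one observation is at most $Cc^2/n$. Formula (A4) with $\Gamma=0$, which is valid also for $r=1$, gives a separation of order $h^\beta=n^{-a_1}$. ∎

### Proof of Theorem 2

Steps 1–5 show that the estimator of §2.2 satisfies

$$\sup_{\mathcal F}\ \sup_{t\in\mathcal J}E\|\widehat{\nabla D}(t)-\nabla D(t)\|\le C\rho. \tag{A6}$$

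*Step 1: the pilot estimator.* In this proof $\epsilon=h_0^\beta=(nh_0^r)^{-1/2}$. We have $\lambda\ge\min(h_0,\rho^{1/\beta}/2)$, $\rho\ge n^{-a_1}\ge n^{-\beta/(2\beta+1)}$ and $\rho\ge n^\eta\epsilon^\beta$. Therefore

$$\lambda^\beta\le\rho,\qquad(n\lambda)^{-1/2}\le C\rho,\qquad\epsilon/\lambda\le Cn^{-\eta'}. \tag{A7}$$

Let $\partial^\nu$ denote a partial derivative in $(x,t)$. The moment conditions on $K$ give, on $\mathcal B_2\times\mathcal J$,

$$|\partial^\nu\delta_h|\le Ch^{\beta-|\nu|}\quad(h<h_0,\ |\nu|\le Q),\qquad|\partial^\nu(\Delta-\Delta_h)|\le Ch^{\beta-|\nu|}\quad(|\nu|\le1). \tag{A8}$$

The summands of $h_0^{|\nu|}\partial^\nu\tilde\Delta$ are bounded by $Ch_0^{-r}$, have variance at most $Ch_0^{-r}$, and have Lipschitz constants polynomial in $n$. Bernstein's inequality on a grid of polynomial size shows that, on an event $\mathcal E$ of probability at least $1-C/n$,

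$$|\partial^\nu\delta_{h_0}|\le h_0^{\beta-|\nu|}\log n\qquad(|\nu|\le Q) \tag{A9}$$

throughout $\mathcal B_2\times\mathcal J$. On $\mathcal E$, Lemma A1(i) applies to $\tilde\Delta$, and $|\partial^\nu\tilde\Delta|\le Ch_0^{1-|\nu|}$ for $1\le|\nu|\le Q$.

Because of the truncation, the complement of $\mathcal E$ contributes $O(1/n)$ to (A6). Until the end of Step 5 we condition on sample 0 and assume $\mathcal E$. By (1) and Lemma A1,

$$U+V=\int K(y)G(\lambda y)\,dy=\dot D+O(\lambda^\beta)=\dot D+O(\rho).$$

It thus suffices to estimate $U$ and $V$ with error $O(\rho)$.

*Step 2: estimation of $U$.* Each $\omega_\ell$ is bounded, has Lipschitz constant at most $C/\ell$, and is supported on a subset of $\mathcal B_1$ of volume at most $C\ell$. The function

$$s\mapsto E[Y\omega_\ell\{\mathbf X(t+se_j)\}]=\int\omega_\ell(x)\Delta(x,t+se_j)\,dx$$

therefore has $\beta$-norm at most $C\ell$. By the choice of the $p_i$,

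$$|E(\hat U)-U|\le C\sum_\ell b_\ell,\qquad b_\ell=\ell\tau_\ell^{\beta-1}.$$

A difference appearing in $Z_\ell$ vanishes unless one of its two arguments lies in the support of $\omega_\ell$. Condition on that argument and apply B(a) and B(b). This gives

$$\mathrm{pr}(Z_\ell\ne0)\le C\ell,\qquad\{E(Z_\ell^4)\}^{1/4}\le C\ell^{-1/4}\sigma_\ell,\qquad\sigma_\ell=\tau_\ell^{-1}\ell^{1/2}\min(1,\tau_\ell^H/\ell).$$

For $\ell'\le\ell$, Hölder's inequality yields $E|Z_\ell Z_{\ell'}|\le C\sigma_\ell\sigma_{\ell'}(\ell'/\ell)^{1/4}$. Since the scales are dyadic,

$$\mathrm{var}(\hat U)\le Cn^{-1}\sum_\ell\sigma_\ell^2 .$$

Now use (2). For $\ell<\ell_*$ we have $n^{-1/2}\sigma_\ell\le b_\ell=\ell(n\ell)^{-(\beta-1)/(2\beta)}$. These terms increase geometrically, and their sum is $O(n^{-a_1})$. For $\ell\ge\ell_*$,

$$b_\ell=(nm_n)^{-a_2}\ell^{1-3a_2},\qquad n^{-1/2}\sigma_\ell\le m_n^{1/2}b_\ell .$$

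If $a_2\ne1/3$, the sum is again geometric. It is $O(n^{-a_1}+n^{-a_2})$, because $n^{-a_2}\ell_*^{1-3a_2}=n^{-a_1}$. If $a_2=1/3$, there are $O(\log n)$ equal terms, and their contributions to both bias and standard deviation are $O\{(\log n)(n\log n)^{-1/3}\}$. In all cases $E|\hat U-U|\le C\rho$.

*Step 3: expansion of $V$.* Both $\Delta$ and $\Delta_\lambda$ are within $C\epsilon\log n=o(\lambda)$ of $\tilde\Delta$. Replacing $\Delta$ by $\Delta_\lambda$ in $V$ therefore changes the integrand only on $\{|\tilde\Delta|\le2\lambda\}$, a set of volume $O(\lambda)$. By (A8) the change there is $O(\lambda^{\beta-1})$, so $V$ changes by $O(\lambda^\beta)$.

Put $\delta=\Delta_\lambda-\tilde\Delta=\sum_{h\in\mathcal H}\delta_h$. Taylor's formula gives

$$\int\{\Lambda(\tilde\Delta+\delta)-\Lambda(\tilde\Delta)\}(\dot{\tilde\Delta}+\dot\delta)\,dx=\sum_{q=1}^Q\frac{M_q(\delta^q)}{q!}+O\{(\epsilon\log n/\lambda)^Q\}.$$

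By (A7) and the choice of $Q$, it follows that

$$V=\sum_{q=1}^Q\frac1{q!}\sum_{\mathbf h\in\mathcal H^q}M_q\Big(\prod_i\delta_{h_i}\Big)+O(\rho). \tag{A10}$$

Next we remove the high derivatives of $\Lambda$. Let $\mathbf v=\nabla_x\tilde\Delta/\|\nabla_x\tilde\Delta\|^2$. For $k\ge1$, integration by parts gives

$$\int\Lambda^{(k+1)}(\tilde\Delta)\,g\,dx=-\int\Lambda^{(k)}(\tilde\Delta)\,\mathrm{div}(g\mathbf v)\,dx .$$

On $\{|\tilde\Delta|\le\lambda\}$, derivatives of $\mathbf v$ and $\dot{\tilde\Delta}$ of order $k<Q$ are $O(h_0^{-k})$. Repeating the integration by parts until only $\Lambda'$ remains, we obtain

$$M_q(g)=\sum_{|\nu|\le q-1}h_0^{|\nu|+1-q}\int\partial^\nu g\,d\mu_\nu. \tag{A11}$$

Here the signed measures $\mu_\nu$ do not depend on $g$, and have densities bounded by $C\lambda^{-1}1(|\tilde\Delta|\le\lambda)$. By Lemma A1(i), $|\mu_\nu|$ has bounded total mass and gives mass at most $Ch^{r-1}$ to any ball of radius $h$.

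*Step 4: bounds for a single term.* We claim that

$$\Big|M_q\Big(\prod_i\delta_{h_i}\Big)\Big|\le Cb(\mathbf h),\qquad\mathrm{sd}\Big\{M_q\Big(\prod_i\hat\delta^{(i)}_{h_i}\Big)\Big\}\le Cs(\mathbf h), \tag{A12}$$

with an extra factor $(\log n)^Q$ if some $h_i=h_0$. That factor is not needed in the second bound when $q=1$.

The first bound follows from (A8), (A9), (A11) and Leibniz's rule, since each derivative costs at most a factor $1/w$, and $w\le h_0$. By independence of the samples, the random term in (A12) is unbiased for the deterministic one.

For the second bound, note that $h^{|\nu|}\partial^\nu(\hat\delta_h-\delta_h)$ is a centred average of $n$ independent copies of a process $T$ satisfying

$$|T(x)|\le Ch^{-2r}\int_{\|u-t\|_\infty\le2h}1\{\|x-\mathbf X(u)\|_\infty\le2h\}\,du .$$

Thus $|T(x)|\le Ch^{-r}$, $E|T(x)|\le C$, and $\int|T|\,d|\mu|\le C/h$ for each measure $\mu$ in (A11). The covariance function $\Sigma$ of the average consequently satisfies

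$$|\Sigma(x,y)|\le C(nh^r)^{-1},\qquad\int|\Sigma(x,y)|\,|\mu|(dy)\le C(nh^r)^{-1}h^{r-1}. \tag{A13}$$

Write each $\hat\delta_{h_i}^{(i)}$ as its mean plus its centred part. Expand the product according to the set $S$ of centred factors, and apply (A11) and Leibniz's rule. For nonempty $S$, the second moment of each resulting integral is a double integral involving a product of covariances. Use the second bound in (A13) for any one index $k\in S$, and the first for the others. Apart from the logarithm in (A9), the root mean square is at most

$$Cw^{1-q}h_k^{(r-1)/2}\prod_{i\in S}(nh_i^r)^{-1/2}\prod_{i\notin S}h_i^\beta=Cs(\mathbf h)\Big(\frac{h_k}w\Big)^{(r-1)/2}\prod_{i\notin S}\Big(\frac{h_i}{h_0}\Big)^{\beta+r/2}.$$

If $S$ contains an index with $h_k=w$, choose that index. Otherwise the last product is at most $(w/h_0)^{\beta+r/2}$, which outweighs $(h_k/w)^{(r-1)/2}$. This proves (A12).

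*Step 5: summing the terms.* The terms with $q=1$ contribute at most $C\sum_{h\in\mathcal H}(nh)^{-1/2}\le C\rho$ to $E|\hat V-V|$. For $q\ge2$, the definition of $\mathcal S_q$ shows that each term in (A10) contributes at most $C\min\{b(\mathbf h),s(\mathbf h)\}$, with the possible logarithmic factor in (A12). There are $O\{(\log n)^Q\}$ terms. Hence those for which the minimum is smaller than $\rho$ by a fixed power of $n$ are negligible.

Put $\theta=2\beta/(2\beta+r)$ and $\kappa=\theta(r-1)/2$. For every $h$ we have $(h^\beta)^{1-\theta}(nh^r)^{-\theta/2}=\epsilon$. Therefore, by (3),

$$\min(b,s)\le b^{1-\theta}s^\theta=F_q(w),\qquad F_q(w)=\epsilon^qw^{1-q+\kappa}.$$

For $q\ge2$, (A7) gives

$$F_q(\lambda)=(\epsilon/\lambda)^{q-1}(\lambda^\beta)^{1-\theta}(n\lambda)^{-\theta/2}\le Cn^{-\eta'}\rho. \tag{A14}$$

Suppose first that $q\ge3$. Since $\epsilon\le w$, we have $F_q(w)\le F_3(w)\le\max\{F_3(\lambda),F_3(h_0)\}$. Put $y=(r-1)/(4\beta+r+1)<1$. Then $n^{-a_3}=h_0^{(2\beta-1)(1+y)}$ and $\kappa\ge\beta y$, so

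$$F_3(h_0)=h_0^{3\beta-2+\kappa}\le n^{-a_3}h_0^{(\beta-1)(1-y)}.$$

Together with (A14), this makes all terms with $q\ge3$ negligible.

Now let $q=2$, with bandwidths $h\ge w$, so that $b=h^\beta w^{\beta-1}$ and $s=n^{-1}h^{-r/2}w^{-3/2}$. If $h=h_0$, then $s=(\epsilon/w)(nw)^{-1/2}\le Cn^{-\eta'}\rho$, which is negligible. The remaining terms carry no logarithm.

For fixed $w$, $b$ increases and $s$ decreases geometrically in $h$. Therefore

$$\sum_h\min(b,s)\le C\min\{F_2(w),\ n^{-1}w^{-(r+3)/2}\}.$$

Both expressions in braces equal $n^{-a_3}$ at $w=h_*=n^{-2/(4\beta+r+1)}$. The sum of the second over $w\ge h_*$ is $O(n^{-a_3})$. The sum of the first over $\lambda\le w<h_*$ is $O(n^{-a_3})$ if $\kappa>1$. If $\kappa\le1$, it is at most $CF_2(\lambda)\log n=o(\rho)$, by (A14).

Hence $E|\hat V-V|\le C\rho$, and (A6) follows.

*Step 6: from the gradient to the points.* By (A8) and (A9), the criterion maximized by $\tilde t$ is uniformly within $o(1)$ of $D$, except with probability $O(1/n)$. Outside that exceptional event, B(d) implies $t^0\in\mathcal C$, and then every $t\in\mathcal C$ is within $1/L$ of $t^0$.

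Since $\nabla D(t^0)=0$, Lemma A1(iii) and B(d) give, for $t\in\mathcal C$,

$$\|t+(LC_1^2)^{-1}\nabla D(t)-t^0\|^2\le\{1-2(LC_1)^{-2}+(LC_1)^{-2}\}\|t-t^0\|^2=\vartheta^2\|t-t^0\|^2 .$$

Projection on the convex set $\mathcal C$ does not increase distance from $t^0$.

Each batch is independent of the point at which it is used, so (A6) applies to it. Write $\rho(n)$ for $\rho$ at sample size $n$. Since $a_1<1/2$, we have $\rho(n_k)\le C(n/n_k)^{1/2}\rho(n)\le C\vartheta^{-k/2}\rho(n)$. Also $\vartheta^{k_*+1}\le C/n$. Consequently

$$E\|\hat t-t^0\|\le\frac Cn+C\sum_{k=0}^{k_*}\vartheta^k\rho(n_k)\le\frac Cn+C\rho(n)\sum_{k\ge0}\vartheta^{k/2}\le C\rho(n).\qquad∎$$
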